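\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\Radon}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sampling the Radon Transform of Decaying Bandlimited Functions on Non-Product Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give density conditions for recovering a bandlimited function on $\R^d$ from irregular samples of its Radon transform. The function must be $O(|x|^{-N})$ for some $N>d-1$, but it need not be bandpass or have finitely many angular degrees of freedom. Distinct radii sampled in nearby directions must be uniformly separated, but the angular pattern may change freely with the radius. We show that, except at its critical value, a single density decides whether reconstruction is conditionally H\"older stable. For uniqueness we prove one sufficient and one necessary condition of Beurling-Malliavin type. The two densities involved agree almost surely when the patterns of a polar grid are rotated independently and uniformly at random, and they then give the exact critical bandwidth.
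\end{abstract}

\section{Introduction}
Which line integrals have to be measured in computed tomography (CT) if an object is to be determined up to a given frequency? For point samples of a function of one variable, the corresponding question is answered by density theorems. Wiese and Demaret~\cite{WD} carried these theorems over to the planar Radon transform. Their conditions are sufficient ones. They apply to bandpass functions whose angular behavior is confined to a fixed finite dimensional space, sampled on a grid that repeats one angular pattern on every circle.

This paper removes the bandpass condition, the finite dimensional angular space and the product structure, and it adds necessary conditions. We work in any dimension $d\ge2$. We ask that the function be $O(|x|^{-N})$ for some $N>d-1$, the range in which such a bound makes hyperplane integrals converge, and that distinct radii sampled in nearby directions be uniformly separated.

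The results rest on one rule for counting samples. In a radial interval of length $L$, a sample counts for the direction $\omega$ if its own direction differs from $\omega$ by an amount that is exponentially small in $L$. A uniform density built from this count characterizes H\"older stability under an a priori decay bound, apart from the critical case. Two Beurling-Malliavin densities built from it enclose the critical bandwidth for uniqueness. They coincide for every polar grid after almost every independent rotation of its patterns.

For example, suppose that in the plane the $k$-th of a family of equally spaced circles carries $q_k$ equally spaced directions, where $q_k$ is nondecreasing and the radial density exceeds the Nyquist density. Then uniqueness holds for all angular offsets exactly if $\sum k^{-2}\log q_k=\infty$, and H\"older stability holds exactly if $q_k$ grows at least exponentially.

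Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:review} states the classical results that we use. Section~\ref{sec:local} contains three one-dimensional lemmas. Section~\ref{sec:radon} passes between functions and their Radon transforms. The sampling theorems are stated and proved in Section~\ref{sec:sampling}.

\section{Motivation and Related Work}\label{sec:related}
Efficient scanning geometries are often not product grids. The interlaced lattices of Rattey and Lindgren are the standard example~\cite{RL,Natterer}. Their analysis concerns essentially bandlimited objects and leads to error estimates. Stefanov~\cite{Stefanov1,Stefanov2} obtains sharp sampling rates and describes aliasing in a semiclassical limit. Grinberg and Pesenson~\cite{GP} recover compactly supported functions from irregular samples as the mesh is refined, and Deng, Li and Xian~\cite{DLX} treat random samples in local shift-invariant spaces.

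The closest result is Theorem~5 of~\cite{WD}, which gives exact recovery from one fixed grid $\Lambda_s\times\Lambda_\omega$. There, the spectrum lies in an annulus of outer radius $R$, and the angular dependence of the Radon transform lies in a finite dimensional space for which $\Lambda_\omega$ is a set of uniqueness. The sampled transform is injective if the Beurling-Malliavin density of the uniformly discrete set $\Lambda_s$ exceeds $R/\pi$. It is boundedly invertible if the frame density does. The proof takes tensor products with the theorems of Beurling and Malliavin~\cite{BM62,BM67} and Jaffard~\cite{Jaffard}. This is not possible on a general grid, where each direction may be measured only once.

On such a grid, the samples show that a projection is small, rather than zero, at certain radii. That sufficient smallness along a sequence forces an entire function to vanish is a classical theme~\cite{Levinson,Koosis}, and Lemma~\ref{lem:small} below is a local statement of this familiar kind. Exponentially small displacements and weighted Beurling-Malliavin conditions also occur in the type problem for measures, in the work of Borichev and Sodin~\cite{BS} and Poltoratski~\cite{Poltoratski}. The main additional difficulty in CT lies in the necessary conditions. It is not enough to find one invisible projection for each direction, because these projections must fit together to form the Radon transform of a decaying function.

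\section{Review of Results for Bandlimited Functions of One Variable}\label{sec:review}
We use the Fourier transform $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$ and put $\sinc t=(\sin t)/t$. A set is $\rho$-\emph{separated} if distinct points are at distance at least $\rho$, and \emph{uniformly discrete} if this holds for some $\rho>0$. Intervals called $I$ or $J$ are compact. The letter $C$ denotes constants that may change from line to line.

The Bernstein space $\B_a$ consists of the bounded continuous functions on $\R$ with spectrum in $[-a,a]$. These extend to entire functions with $|F(x+iy)|\le\|F\|_\infty e^{a|y|}$, and $\B_a\cdot\B_b\subset\B_{a+b}$.

\begin{thm}[Classical results]\label{thm:classical}\leavevmode
\begin{enumerate}[(i)]
\item \textup{(Poisson inequality~\cite{Koosis}.)} If $F\in\B_a$ is not zero, then $\log|F(t)|/(1+t^2)$ is integrable and, for $y\ne0$,
\[
\log|F(x+iy)|\le a|y|+\frac1\pi\int_\R\frac{|y|\log|F(t)|}{(t-x)^2+y^2}\,dt .
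\]
\item \textup{(Ingham's inequality~\cite{Ingham}, in dual form.)} For every $\eta>0$ there is $A_\eta\ge1$ with the following property. If $Z\subset\R$ is finite and $\rho$-separated and $w\in l^2(Z)$, then some $h\in\B_{\pi(1+\eta)/\rho}$ satisfies $h|_Z=w$ and $\|h\|_\infty\le A_\eta\|w\|_2$.
\item \textup{(Multiplier theorem~\cite{BM62,MNH}.)} If $\Omega\ge0$ is Lipschitz and $\int_\R\Omega(t)(1+t^2)^{-1}dt<\infty$, then for every $a>0$ there is a nonzero $\Phi\in\B_a$ with $|\Phi|\le e^{-\Omega}$ on $\R$.
\end{enumerate}
\end{thm}

\begin{definition}[Long systems]
A sequence of disjoint intervals $I_j$ is \textup{long} if
\[
\sum_j\frac{|I_j|^2}{1+\dist(0,I_j)^2}=\infty .
\]
For a nonnegative function $\nu$ of intervals, $D[\nu]$ is the supremum of all $c\ge0$ for which some long system satisfies $\nu(I_j)\ge c|I_j|$ for all $j$.
\end{definition}

For $\nu(I)=\#(\Lambda_s\cap I)$ this is the Beurling-Malliavin density $D_{bm}(\Lambda_s)$~\cite{BM67,Koosis}. We need two elementary facts.
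\begin{enumerate}
\item[(L1)] A long system stays long when the intervals with $|I|\le C(1+\dist(0,I))^{1/2}$ are removed. Indeed, each of them contributes at most a constant times $\int_I(1+|t|)^{-3/2}dt$.
\item[(L2)] If $(I_j)$ is long, $J_j\subset I_j$ and $|J_j|\ge\kappa|I_j|$ with $\kappa>0$, then $\sum_j|J_j|\int_{J_j}(1+t^2)^{-1}dt=\infty$. In particular, $(J_j)$ is long. Indeed, the $j$-th term is at least $\frac14\kappa^2\min\{1,|I_j|^2/(1+\dist(0,I_j)^2)\}$.
\end{enumerate}

\section{Local Estimates for Bandlimited Functions}\label{sec:local}
The first lemma serves for the sufficient conditions. Above the Nyquist density, exponential smallness spreads from points to an interval.

\begin{lemma}[Propagation of smallness]\label{lem:small}
Let $R,\rho,\eps>0$ and $c>R/\pi$. There are $\kappa,L_0>0$ with the following property. Let $F\in\B_R$ with $\|F\|_\infty\le1$, and let $|I|=L\ge L_0$. If $|F|\le e^{-\eps L}$ on a $\rho$-separated set $Z\subset I$ with $\#Z\ge cL$, then $|F|\le e^{-\kappa L}$ on a subinterval of $I$ of length $\kappa L$.
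\end{lemma}
\begin{proof}
Choose $v,\tau>0$ and $0<\beta\le\eps\rho/(4\pi)$ such that $(1-e^{-v})(c-3\beta/\rho)\ge R/\pi+\tau$. Let $L$ be large and put $r=\beta L$. Theorem~\ref{thm:classical}(ii) gives $h\in\B_{2\pi/\rho}$ with $h=F$ on $Z$ and
\[
\|h\|_\infty\le A_1(L/\rho+1)^{1/2}e^{-\eps L}\le e^{-\eps L/2}.
\]
Then $|h(x+iy)|\le1$ for $|y|\le r$. Hence $G=F-h$ vanishes on $Z$ and satisfies $|G(x+iy)|\le2e^{R|y|}$ in this strip. Jensen's formula on the disc of radius $r$ about a real point $x$ yields
\[
\log|G(x)|\le\log2+\frac{2Rr}{\pi}-S(x),\qquad
S(x)=\sum_{z\in Z}\min\Big\{v,\log^+\frac{r}{|x-z|}\Big\}.
\]
Each summand has integral $2r(1-e^{-v})$, and all but at most $2r/\rho+2\le3r/\rho$ summands are supported in $I$. The mean of $S$ over $I$ is therefore at least $2r(R/\pi+\tau)$.

Each summand is $(e^v/r)$-Lipschitz, and at most $3r/\rho$ of their supports contain a given point. So $S$ is $(3e^v/\rho)$-Lipschitz. It follows that $S\ge2Rr/\pi+\tau r$ on a subinterval of $I$ of length $\min\{L/2,\tau\rho e^{-v}r/3\}$. On this subinterval $|F|\le2e^{-\tau\beta L}+e^{-\eps L/2}$, which proves the claim.
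\end{proof}

Below the Nyquist density, zeros can be prescribed at a controlled cost.

\begin{lemma}[Peak functions]\label{lem:peak}
Let $0<c<a/\pi$ and $\rho,K>0$. There are $C_0,M_0,\ell_0\ge1$ with the following property. Let $\ell\ge\ell_0$ and let $Z\subset\R\setminus\{0\}$ be finite. Suppose that $Z\cup\{0\}$ is $\rho$-separated and that every interval of length $\ell$ contains at most $c\ell$ points of $Z$. Then there is $\varphi\in\B_a$ with
\[
\varphi(0)=1,\qquad\varphi|_Z=0,\qquad\|\varphi\|_\infty\le e^{C_0\ell},\qquad
|\varphi(s)|\le e^{-K\ell}s^{-2}\quad\text{for }|s|\ge M_0\ell .
\]
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1]$ with $\pi c(1+\eta)+2c\eta+\eta\le a$. Let $\ell$ be large and put $p=\lfloor c\ell\rfloor\ge1$. Number the points of $Z\setminus(-\ell,\ell)$ in increasing order and group them by their index modulo $p$. Each class, together with $0$, is $\ell$-separated. Theorem~\ref{thm:classical}(ii) gives $h_1,\dots,h_p\in\B_{\pi(1+\eta)/\ell}$, bounded by $A_\eta$, such that $h_i(0)=1$ and $h_i$ vanishes on the $i$-th class. Put
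\[
\varphi_0(s)=\prod_{i=1}^ph_i(s)\prod_{z\in Z,\,|z|<\ell}\frac{\sin(\eta(z-s)/\ell)}{\sin(\eta z/\ell)} .
\]
The second product has at most $2p$ factors, so $\varphi_0\in\B_{a-\eta}$. Its factors are bounded by $2\ell/(\eta|z|)$. On either side of $0$, the $j$-th point of $Z$ has $|z|\ge j\rho$. Since $(\ell/\rho)^j/j!\le e^{\ell/\rho}$ for all $j$, we obtain
\[
\|\varphi_0\|_\infty\le A_\eta^{c\ell}(2/\eta)^{2c\ell}e^{2\ell/\rho}\le e^{C_0\ell}.
\]
Now let $k=\lceil(C_0+K+1)\ell\rceil+2$ and $\varphi(s)=\varphi_0(s)\sinc^k(\eta s/k)$. For $|s|\ge ek/\eta$ we have $|\varphi(s)|\le e^{C_0\ell}e^{2-k}(k/\eta)^2s^{-2}$. This is at most $e^{-K\ell}s^{-2}$ when $\ell$ is large.
\end{proof}

The scale $\ell$ will depend on the position of the peak. We choose it by the tent construction that is customary in Beurling-Malliavin theory.

\begin{lemma}[Choice of scale]\label{lem:scale}
Let $M,\ell_0\ge1$. Let $\mathcal I$ be a family of intervals with $1\le|I|\le\dist(0,I)$ that contains no long system. There is a function $\ell\colon\R\to[\ell_0,\infty)$ with Lipschitz constant at most $1/(2M+2)$ such that
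\[
\int_\R\frac{\ell(x)}{1+x^2}\,dx<\infty,\qquad\ell(x)=o(|x|)\quad(|x|\to\infty),
\]
and such that, for every $x$, no $I\in\mathcal I$ of length $\ell(x)$ meets $W_x=[x-M\ell(x),x+M\ell(x)]$.
\end{lemma}
\begin{proof}
For each $k\ge0$, apply the Vitali covering lemma to the intervals of $\mathcal I$ with $2^k\le\dist(0,I)<2^{k+1}$. It selects finitely many disjoint intervals $J$ such that each of these $I$ meets a selected $J$ with $|J|\ge|I|/2$. The selected intervals lie in $\{2^k\le|x|<2^{k+2}\}$. Those with even $k$ are thus disjoint, as are those with odd $k$. Hence $\sum_J|J|^2/\dist(0,J)^2<\infty$. Define
\[
\ell(x)=\ell_0+\sup_J\Big(3|J|-\frac{\dist(x,J)}{2M+2}\Big)_+ ,
\]
where an empty supremum is $0$. The term belonging to $J$ has height $3|J|=o(\dist(0,J))$ and integral $O(|J|^2)$. With finitely many exceptions, it is supported in $|x|\ge\dist(0,J)/2$. This gives finiteness, the integrability and the growth bound, and the Lipschitz bound is clear.

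If some $I\in\mathcal I$ of length $\ell(x)$ met $W_x$, then some $J$ would satisfy $|J|\ge\ell(x)/2$ and $\dist(x,J)\le(M+1)\ell(x)$. This would imply $\ell(x)\ge\ell_0+\ell(x)$.
\end{proof}

\section{Radon Transform of Decaying Bandlimited Functions}\label{sec:radon}
From now on we fix $d\ge2$, $R>0$ and $N>d-1$.

\begin{definition}[Function space]
The space $\PW_R^N$ consists of the continuous functions on $\R^d$ with spectrum in the closed ball $B_R$ and
\[
\|f\|_{(N)}=\sup_x\,(1+|x|)^N|f(x)|<\infty .
\]
For $(s,\omega)\in\R\times S^{d-1}$, the value $\Radon f(s,\omega)$ is the integral of $f$ over the hyperplane $x\cdot\omega=s$.
\end{definition}

Since $N>d/2$, this is a subspace of the Paley-Wiener space of $B_R$. It is dense there and invariant under translations and rotations. We fix $\alpha\in(0,1]$ with $\alpha<N-d+1$.

\begin{lemma}[Regularity of projections]\label{lem:forward}
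There are $c_0,C>0$ such that every $f\in\PW_R^N$ with $\|f\|_{(N)}\le c_0$ has the following properties. The transform $g=\Radon f$ satisfies $g(\cdot,\omega)\in\B_R$ for all $\omega$, and
\begin{gather}
|g(s,\omega)|\le(1+|s|)^{-\alpha},\qquad|g(s,\omega)-g(s,\omega')|\le|\omega-\omega'|^\alpha,\label{eq:holder}\\
\|f\|_2\le C\|g\|_\infty^{\alpha/N},\qquad\|g\|_\infty\le C\|f\|_2^{\alpha/N}.\label{eq:norms}
\end{gather}
\end{lemma}
\begin{proof}
The function $w(x)=(1+|x|)^{\alpha-N}$ lies in $L^2(\R^d)$, and $\Radon w$ is bounded. Let $\chi$ be a radial Schwartz function with $\hat\chi=1$ on $B_R$ and $\supp\hat\chi\subset B_{R'}$. Then $f=f*\chi$, and Fubini's theorem gives $g(\cdot,\omega)=g(\cdot,\omega)*\Radon\chi(\cdot,\omega)$. As $R'>R$ is arbitrary, $g(\cdot,\omega)\in\B_R$.

Now fix $\chi$. From $f=f*\chi$ we get $|\nabla f(x)|\le C\|f\|_{(N)}(1+|x|)^{-N}$. Let $Q$ be a rotation in a plane containing $\omega$ and $\omega'$ with $Q\omega=\omega'$. Joining $x$ to $Qx$ by a circular arc, we find
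\[
|f(x)-f(Qx)|\le C\|f\|_{(N)}(1+|x|)^{-N}\min\{1,|x||\omega-\omega'|\}\le C\|f\|_{(N)}w(x)|\omega-\omega'|^\alpha .
\]
On the hyperplane $x\cdot\omega=s$ we also have $|f(x)|\le\|f\|_{(N)}(1+|s|)^{-\alpha}w(x)$. Integrating both bounds over this hyperplane gives~\eqref{eq:holder} if $c_0$ is small.

Fourier inversion in polar coordinates shows that $\chi(x)=\int_{S^{d-1}}q(x\cdot\omega)\,d\omega$, where $\hat q(\sigma)=\frac12(2\pi)^{1-d}|\sigma|^{d-1}\hat\chi(\sigma e_1)$. Since $\hat q$ is Lipschitz with compact support, $q\in L^1(\R)$. Fubini's theorem now gives the filtered backprojection formula
\[
f(x)=\int_{S^{d-1}}\int_\R g(s,\omega)\,q(x\cdot\omega-s)\,ds\,d\omega .
\]
Thus $\|f\|_\infty\le C\|g\|_\infty$. Also $\|f\|_\infty\le\|\chi\|_2\|f\|_2$. Finally, $|f|\le C\|f\|_\infty^{\alpha/N}w$, so $\|f\|_2$ and $\|g\|_\infty$ are both at most $C\|f\|_\infty^{\alpha/N}$. This proves~\eqref{eq:norms}.
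\end{proof}

For the opposite direction we fix an integer $m>\max\{N,d\}$. We give $C^m=C^m(S^{d-1})$ a submultiplicative norm with $\|1\|_{C^m}=1$ that dominates the supremum norm. The next lemma is a finite order form of the classical range theorem~\cite{Natterer}, with all moments equal to zero.

\begin{lemma}[Prescribing the transform]\label{lem:lift}
Let $s\mapsto g(s,\cdot)$ be continuous from $\R$ to $C^m$, with $g(\cdot,\omega)\in\B_R$ for all $\omega$. Suppose that
\[
A=\int_\R(1+|s|)^{m+1}\|g(s,\cdot)\|_{C^m}\,ds<\infty,\qquad\int_\R s^jg(s,\cdot)\,ds=0\quad(0\le j\le m).
\]
Then there is $f\in\PW_R^N\cap L^1(\R^d)$ with $\Radon f(s,\omega)=g(s,\omega)+g(-s,-\omega)$ and $\|f\|_{(N)}\le CA$, where $C$ does not depend on $g$.
\end{lemma}
\begin{proof}
Let $G(\sigma,\omega)$ be the Fourier transform in $s$ of $g(s,\omega)+g(-s,-\omega)$. It satisfies $G(-\sigma,-\omega)=G(\sigma,\omega)$ and vanishes for $|\sigma|\ge R$. As a function of $\sigma$ with values in $C^m$, it is $m+1$ times continuously differentiable. By the moment conditions and Taylor's formula,
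\[
\|\partial_\sigma^jG(\sigma,\cdot)\|_{C^m}\le CA|\sigma|^{m+1-j}\qquad(0\le j\le m).
\]
By the chain rule, the derivatives of order $k\le m$ of $u(\xi)=G(|\xi|,\xi/|\xi|)$ are bounded by $CA|\xi|^{m+1-k}$. So $u$ extends to a $C^m$ function on $\R^d$ supported in $B_R$. Its inverse Fourier transform $f$ satisfies $|f(x)|\le CA(1+|x|)^{-m}$, and the Fourier slice theorem identifies $\Radon f$.
\end{proof}

\section{Sampling Theorems on Non-Product Grids}\label{sec:sampling}
The pairs $(s,\omega)$ and $(-s,-\omega)$ describe the same hyperplane, so we use symmetric sampling sets. We call $s$ the radius and $\omega$ the direction.

\begin{definition}[Grids]
A set $\Lambda=-\Lambda\subset\R\times S^{d-1}$ is \textup{admissible} if there is $\rho\in(0,1]$ such that any two points $(s,\omega),(s',\omega')\in\Lambda$ with $|\omega-\omega'|\le\rho$ satisfy $s=s'$ or $|s-s'|\ge\rho$. A \textup{polar grid} is a set
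\[
\Lambda=\{\pm(\lambda,\omega):\lambda\in\Lambda_s,\ \omega\in\Theta_\lambda\},
\]
where $\Lambda_s\subset(0,\infty)$ is uniformly discrete and the patterns $\Theta_\lambda\subset S^{d-1}$ are arbitrary.
\end{definition}

Polar grids are admissible. So are all symmetric uniformly discrete subsets of $\R\times S^{d-1}$.

\begin{definition}[Densities]
Let $\Lambda$ be admissible. For $\eps>0$ put
\[
n_\eps(I,\omega)=\#\{s\in I:(s,\omega')\in\Lambda\text{ for some }\omega'\text{ with }|\omega'-\omega|<e^{-\eps|I|}\},
\]
and write $n=n_1$.
\begin{enumerate}[i)]
\item With $U$ ranging over the nonempty open subsets of $S^{d-1}$, the \textup{uniqueness densities} are
\[
\Dl(\Lambda)=\inf_U\,\sup_{\omega\in U}D[n(\cdot,\omega)],\qquad
\Du(\Lambda)=\inf_U\,D\Big[\sup_{\omega\in U}n(\cdot,\omega)\Big].
\]
\item The \textup{stability density} is
\[
D_{st}(\Lambda)=\sup_{0<\eps\le1}\,\liminf_{L\to\infty}\,\inf\Big\{\frac{n_\eps(I,\omega)}{L}:\omega\in S^{d-1},\ |I|=L,\ \dist(0,I)\le e^{\eps L}\Big\}.
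\]
\end{enumerate}
\end{definition}

Clearly $\Dl\le\Du$. The only difference is that $\Du$ lets the direction change from one interval of a long system to the next. Note that the radii counted by $n_\eps(I,\omega)$ are $\rho$-separated as soon as $2e^{-\eps|I|}\le\rho$.

Let $\Radon_\Lambda f$ be the restriction of $\Radon f$ to $\Lambda$. We call $\Radon_\Lambda$ \emph{H\"older stable} on $\PW_R^N$ if there are $C>0$ and $\gamma\in(0,1]$ with
\begin{equation}\label{eq:stable}
\|f\|_2\le C\,\|\Radon_\Lambda f\|_\infty^{\gamma}\,\|f\|_{(N)}^{1-\gamma}\qquad\text{for all }f\in\PW_R^N .
\end{equation}
By~\eqref{eq:norms} and homogeneity, this is equivalent to
\begin{equation}\label{eq:stable2}
\|\Radon f\|_\infty\le C\,\|\Radon_\Lambda f\|_\infty^{\gamma}\,\|f\|_{(N)}^{1-\gamma}\qquad\text{for all }f\in\PW_R^N,
\end{equation}
with possibly different $C$ and $\gamma$.

\begin{thm}[Sampling theorem for admissible grids]\label{thm:main}
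Let $d\ge2$, $R>0$, $N>d-1$, and let $\Lambda$ be admissible. For $\Radon_\Lambda$ to be injective on $\PW_R^N$,
\begin{enumerate}
\item[(i)] it is sufficient that $\Dl(\Lambda)>R/\pi$,
\item[(ii)] it is necessary that $\Du(\Lambda)\ge R/\pi$.
\end{enumerate}
For $\Radon_\Lambda$ to be H\"older stable on $\PW_R^N$,
\begin{enumerate}
\item[(iii)] it is sufficient that $D_{st}(\Lambda)>R/\pi$,
\item[(iv)] it is necessary that $D_{st}(\Lambda)\ge R/\pi$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
Let $\Radon_\Lambda f=0$. We may assume $\|f\|_{(N)}\le c_0$. The directions $\omega$ with $D[n(\cdot,\omega)]>R/\pi$ are dense. Fix one and put $F=\Radon f(\cdot,\omega)$, so that $\|F\|_\infty\le1$.

There are $c>R/\pi$ and a long system with $n(I_j,\omega)\ge c|I_j|$. By (L1) we may assume that all $|I_j|$ are large. By~\eqref{eq:holder}, $|F|\le e^{-\alpha|I_j|}$ at the radii counted by $n(I_j,\omega)$. Lemma~\ref{lem:small} gives $J_j\subset I_j$ with $|J_j|=\kappa|I_j|$ and $\log|F|\le-|J_j|$ on $J_j$. By (L2), the function $\log|F(t)|/(1+t^2)$ is not integrable, so $F=0$.

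Continuity in $\omega$ now gives $\Radon f=0$, and~\eqref{eq:norms} gives $f=0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that $\Du(\Lambda)<c<a/\pi$ with $a<R$. We construct a nonzero $f$ whose samples vanish.

\emph{Step 1: scales.} Choose $U$ with $D[\sup_{\omega\in U}n(\cdot,\omega)]<c$. This persists when $U$ shrinks, so we may assume that $U$ has diameter at most $\rho$. Then $U\cap(-U)=\emptyset$, and the set $\Gamma$ of radii of $\Lambda_U=\Lambda\cap(\R\times U)$ is $\rho$-separated.

Take $C_0,M_0,\ell_0$ from Lemma~\ref{lem:peak} with $K=m+d$. For $\ell\ge1$, the sphere has a smooth partition of unity $(\psi_i)$ with $O(e^{(d-1)\ell})$ members, supports of diameter less than $e^{-\ell}$, and $\|\psi_i\|_{C^m}=O(e^{m\ell})$. After enlarging $\ell_0$, we have $\sum_i\|\psi_i\|_{C^m}\le e^{K\ell}$ for $\ell\ge\ell_0$. Choose $M\ge M_0$ so large that
\begin{equation}\label{eq:tail}
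\sum_{\lambda\in\Gamma,\ |\lambda-s|>M}|\lambda-s|^{-2}\le\frac14\qquad\text{for all }s\in\R .
\end{equation}

Let $\mathcal I$ consist of the intervals with $1\le|I|\le\dist(0,I)$ and $\sup_{\omega\in U}n(I,\omega)\ge c|I|$. It contains no long system, so Lemma~\ref{lem:scale} provides $\ell(x)$ and the windows $W_x$. Let
\[
\Gamma_0=\{\lambda\in\Gamma:|\lambda|>(M+2)\ell(\lambda)\}.
\]
The set $\Gamma\setminus\Gamma_0$ is finite. If $\lambda\in\Gamma_0$, then an interval $I$ of length $\ell(\lambda)$ that meets $W_\lambda$ satisfies $1\le|I|\le\dist(0,I)$ and does not belong to $\mathcal I$. Hence
\begin{equation}\label{eq:sparse}
n(I,\omega)<c\,\ell(\lambda)\qquad\text{for all such $I$ and all }\omega\in U .
\end{equation}

\emph{Step 2: peaks that vary with the direction.} Fix $\lambda\in\Gamma_0$ and take the partition $(\psi_i)$ for $\ell=\ell(\lambda)$. Put
\[
Z_i=\{\mu\in W_\lambda\setminus\{\lambda\}:(\mu,\omega)\in\Lambda_U\text{ for some }\omega\in\supp\psi_i\}.
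\]
If $Z_i$ is nonempty, we apply~\eqref{eq:sparse} with a direction in $U\cap\supp\psi_i$. In all cases, $Z_i-\lambda$ satisfies the hypotheses of Lemma~\ref{lem:peak}. Let $\varphi_i$ be the resulting function and set
\[
P_\lambda(s,\omega)=\sum_i\psi_i(\omega)\varphi_i(s-\lambda).
\]
Then $P_\lambda(\cdot,\omega)\in\B_a$ and
\begin{gather}
P_\lambda(\lambda,\cdot)=1,\qquad P_\lambda(\mu,\omega)=0\quad\text{if }(\mu,\omega)\in\Lambda_U,\ \mu\in W_\lambda\setminus\{\lambda\},\label{eq:P1}\\
\|P_\lambda(s,\cdot)\|_{C^m}\le\begin{cases}e^{(C_0+K)\ell(\lambda)},&s\in W_\lambda,\\|s-\lambda|^{-2},&s\notin W_\lambda.\end{cases}\label{eq:P2}
\end{gather}
Thus the rapid angular variation of $P_\lambda$ is felt only inside its own window.

\emph{Step 3: correcting the tails.} On the Banach space $l^\infty(\Gamma_0,C^m)$ define
\[
(Eb)_\mu=\sum_{\lambda\in\Gamma_0:\ \mu\notin W_\lambda}b_\lambda\,P_\lambda(\mu,\cdot).
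\]
By~\eqref{eq:tail} and~\eqref{eq:P2}, $\|E\|\le1/4$. Hence there is $b$ with $\|b\|\le4/3$ and $b_\mu+(Eb)_\mu=1$ for all $\mu\in\Gamma_0$. Put
\[
H(s,\omega)=1-\sum_{\lambda\in\Gamma_0}b_\lambda(\omega)P_\lambda(s,\omega).
\]
If $s\in W_\lambda$, the Lipschitz bound gives $\ell(\lambda)\le2\ell(s)$. So $s$ lies in at most $4M\ell(s)/\rho+1$ of these windows. By~\eqref{eq:P2}, the series converges in $C^m$, locally uniformly in $s$. Moreover, $H(s,\cdot)$ and its partial sums have norm at most $e^{C_1\ell(s)}$ for some constant $C_1$.

If $(\mu,\omega)\in\Lambda_U$ and $\mu\in\Gamma_0$, then~\eqref{eq:P1} gives
\[
H(\mu,\omega)=1-b_\mu(\omega)-(Eb)_\mu(\omega)=0 .
\]
Since $0\notin W_\lambda$ for all $\lambda\in\Gamma_0$, we also have $|H(0,\omega)-1|\le1/3$.

\emph{Step 4: decay.} Theorem~\ref{thm:classical}(iii) gives a nonzero $\Phi\in\B_{R-a}$ with $|\Phi(s)|\le\exp(-C_1\ell(s)-\sqrt{1+|s|})$. For each $\omega$, dominated convergence shows that $\Phi H(\cdot,\omega)$ is an $L^1$ limit of functions in $\B_R$. Its spectrum thus lies in $[-R,R]$. Define
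\[
g_0(s,\omega)=\Phi(s)H(s,\omega)\prod_{\lambda\in\Gamma\setminus\Gamma_0}(s-\lambda).
\]
This function vanishes on $\Lambda_U$, and $\|g_0(s,\cdot)\|_{C^m}$ decays faster than any power of $|s|$. For every $\omega$, the function $g_0(\cdot,\omega)$ belongs to $\B_R$. It is nonzero because $H(0,\omega)\ne0$ and the other factors have isolated zeros.

\emph{Step 5: moments.} Consider the matrix with entries $\int s^{j+k}g_0(s,\omega)\,ds$, where $0\le j\le m$ and $0\le k\le m+1$. It has more columns than rows, and its entries lie in $C^m$. Its rank is constant near a point at which the rank is maximal over $U$. On a small neighborhood $V\subset U$ of that point, Cramer's rule gives a nowhere vanishing null vector $(v_k(\omega))$ of class $C^m$. With a nonzero $\psi\in C_c^\infty(V)$, put
\[
g(s,\omega)=\psi(\omega)\,g_0(s,\omega)\sum_{k=0}^{m+1}v_k(\omega)s^k .
\]
Then $g$ is nonzero, vanishes on $\Lambda$, and satisfies the hypotheses of Lemma~\ref{lem:lift}. The resulting $f\in\PW_R^N$ is nonzero because $V\cap(-V)=\emptyset$. It satisfies $\Radon_\Lambda f=0$ because $\Lambda=-\Lambda$.
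\end{proof}

\begin{proof}[Proof of (iii)]
There are $\eps\in(0,1]$ and $c>R/\pi$ such that $n_\eps(I,\omega)\ge c|I|$ for all $\omega$, whenever $|I|$ is large and $\dist(0,I)\le e^{\eps|I|}$. Take $\kappa$ from Lemma~\ref{lem:small}, applied with $\alpha\eps/2$ in place of $\eps$. Fix an integer $p\ge5\pi(R+1)/\kappa^2$.

Let $\|f\|_{(N)}=c_0$ and suppose that $\|\Radon_\Lambda f\|_\infty\le\exp(-2^pr)$, where $r\ge r_0$ and $r_0$ is a large constant independent of $f$. We claim that
\begin{equation}\label{eq:claim}
\|\Radon f\|_\infty\le e^{-\alpha\eps r/2}.
\end{equation}
Fix $\omega$ and put $F=\Radon f(\cdot,\omega)$, which we may assume to be nonzero. For $|x|\le2e^{\eps r/2}$ and $0\le j<p$, let $L_j=2^jr$ and $I_j=[x+L_j,x+2L_j]$. Then $\dist(0,I_j)\le e^{\eps L_j}$. At the radii counted by $n_\eps(I_j,\omega)$, the bound~\eqref{eq:holder} gives
\[
|F|\le e^{-L_j}+e^{-\alpha\eps L_j}\le e^{-\alpha\eps L_j/2}.
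\]
Since $\|F\|_\infty\le1$, Lemma~\ref{lem:small} yields $\int_{I_j}\log|F|\le-\kappa^2L_j^2$.

For $t\in I_j$ and $0<|y|\le r$ we have $(t-x)^2+y^2\le5L_j^2$. Each of the $p$ scales therefore contributes the same gain to the Poisson inequality, and
\[
\log|F(x+iy)|\le R|y|-\frac{p\kappa^2}{5\pi}|y|\le-|y| .
\]
If $|s|\le e^{\eps r/2}$, this holds on the circle of radius $r$ about $s$. Subharmonicity then gives $\log|F(s)|\le-2r/\pi\le-\alpha\eps r/2$. If $|s|>e^{\eps r/2}$, then $|F(s)|\le e^{-\alpha\eps r/2}$ by~\eqref{eq:holder}. This proves~\eqref{eq:claim}.

Put $\gamma=\alpha\eps2^{-p-1}$. If $\|\Radon_\Lambda f\|_\infty\le\exp(-2^pr_0)$, we take $r$ as large as possible, letting $r\to\infty$ if the samples vanish. This gives $\|\Radon f\|_\infty\le\|\Radon_\Lambda f\|_\infty^\gamma$. For larger samples the same bound holds up to a constant, because $\|\Radon f\|_\infty\le1$. Homogeneity gives~\eqref{eq:stable2}.
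\end{proof}

\begin{proof}[Proof of (iv)]
We count dimensions, in the spirit of Landau~\cite{Landau}. Suppose that $D_{st}(\Lambda)<c<c'<R/\pi$. Put $\eta=R-\pi c'$ and choose $\beta>0$ with $c'(1-2\beta)>c$.

Let $\eps\in(0,1]$. For arbitrarily large $L$ there are an interval $I$ and a direction $\omega_0$ with
\[
|I|=L,\qquad\dist(0,I)\le e^{\eps L},\qquad n_\eps(I,\omega_0)<cL .
\]
Let $Y$ be the set of points of $I\cap(\Z/c')$ at distance at least $\beta L$ from both endpoints of $I$. With $k=\lfloor\eta\beta L/e\rfloor$, consider
\[
F(s)=\sum_{t\in Y}a_t\,\sinc\big(\pi c'(s-t)\big)\,\sinc^k\big(\eta(s-t)/k\big).
\]
Then $F\in\B_R$ and $F(t)=a_t$ for $t\in Y$. For large $L$ we have $k>m+2$ and $\#Y>cL+m+1$. We can therefore choose coefficients with $\max|a_t|=1$ such that $F$ vanishes at all radii counted by $n_\eps(I,\omega_0)$ and has vanishing moments of orders $0,\dots,m$. We have $\|F\|_\infty\le CL$ and
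\[
|F(s)|\le CLe^{-k}\Big(1+\frac{\dist(s,I)}{\beta L}\Big)^{-k}\qquad(s\notin I).
\]
In particular, $\int(1+|s|)^{m+1}|F(s)|\,ds\le e^{(m+2)\eps L}$ for large $L$.

Take a smooth $\psi$ supported in $\{|\omega-\omega_0|<e^{-\eps L}\}$ with $0\le\psi\le1$, $\psi(\omega_0)=1$ and $\|\psi\|_{C^m}\le Ce^{m\eps L}$. The product $F(s)\psi(\omega)$ vanishes at all points of $\Lambda$ with $s\in I$. Applying Lemma~\ref{lem:lift} to it, we get $f\in\PW_R^N$ with
\[
\|\Radon f\|_\infty\ge1,\qquad\|\Radon_\Lambda f\|_\infty\le CLe^{-k},\qquad\|f\|_{(N)}\le Ce^{(2m+2)\eps L}.
\]
If~\eqref{eq:stable2} held, letting $L\to\infty$ would give $\gamma\eta\beta/e\le(2m+2)\eps$. This is false for small $\eps$, since $\gamma$, $\eta$ and $\beta$ do not depend on $\eps$.
\end{proof}

The a priori factor in~\eqref{eq:stable} cannot be dropped: \emph{if $\Lambda$ is locally finite, then~\eqref{eq:stable} fails for $\gamma=1$.} To see this, fix a nonzero Schwartz function $F$ with spectrum in $[R/2,R]$ and a small open cap $V$. For $T>0$, choose $\psi_T\in C_c^\infty(V)$ with $0\le\psi_T\le1$ that equals $1$ on at least half of $V$ and vanishes at the finitely many directions sampled with $|s|\le T$. Lemma~\ref{lem:lift}, applied to $F(s)\psi_T(\omega)$, gives functions $f_T$. Their $L^2$ norms are bounded below, by the Fourier slice theorem and Plancherel's theorem. Their samples are bounded by $\sup_{|s|>T}|F(s)|$, which tends to $0$.

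We turn to grids for which parts (i) and (ii) meet. If the patterns of a polar grid increase with $\lambda$ and have dense union, the definitions give $\Dl=\Du=D_{bm}(\Lambda_s)$. The density condition for injectivity in~\cite{WD} is then sufficient on all of $\PW_R^N$, and its constant is optimal.

Even one hyperplane per radius can be enough. Take $\Lambda_s=\{h,2h,\dots\}$ and give all radii in $[2^j,2^{j+1})$ the single direction $\omega_j$, where $(\omega_j)$ visits each point of a countable dense set infinitely often. Then $\Dl=\Du=1/h$. A similar splitting of the integers is used by Olevskii and Ulanovskii~\cite{OU}. These examples depend on exact alignment of the patterns. The next theorem gives the threshold when the patterns are placed independently.

\begin{thm}[Exact threshold for independent patterns]\label{thm:random}
Let $\Lambda$ be a polar grid with fixed radii $\Lambda_s$ whose patterns $\Theta_\lambda$ are independent random closed sets with rotation invariant laws. For any direction $\omega$, put
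\[
p_\lambda(t)=\mathbb P\big(\dist(\omega,\Theta_\lambda)<e^{-t}\big),\qquad\nu(I)=\sum_{\lambda\in\Lambda_s\cap I}p_\lambda(|I|).
\]
Then almost surely $\Dl(\Lambda)=\Du(\Lambda)=D[\nu]$. Hence, almost surely, for all $N>d-1$ and $R>0$, the operator $\Radon_\Lambda$ is injective on $\PW_R^N$ if $R<\pi D[\nu]$ and is not injective if $R>\pi D[\nu]$.
\end{thm}

This covers arbitrary fixed patterns turned by independent uniformly distributed rotations, since passing to closures changes neither the densities nor injectivity. In that case $p_\lambda(t)$ is the fraction of the sphere within distance $e^{-t}$ of the pattern.

\begin{proof}
Call $I\subset(0,\infty)$ \emph{regular} if it has integer endpoints and $\dist(0,I)\le|I|^2$. There are at most $L^2$ regular intervals of length $L$.

Both $D[\nu]$ and $D[\sup_\omega n(\cdot,\omega)]$ can be computed from long systems of regular intervals, whose lengths necessarily tend to infinity. Indeed, $\nu$ vanishes on the negative axis and $\sup_\omega n(I,\omega)$ is unchanged by $I\mapsto-I$, so intervals in $(0,\infty)$ suffice. By (L1) we may assume $|I|\ge4(1+\dist(0,I))^{1/2}$. The largest subinterval with integer endpoints is then regular. Passing to it widens the angular tolerance, loses a bounded number of radii, and keeps the system long by (L2).

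Let $\Lambda_s$ be $\rho$-separated with $\rho\le1$. For a regular $I$ of length $L$, put
\[
X(I,\omega,t)=\#\{\lambda\in\Lambda_s\cap I:\dist(\omega,\Theta_\lambda)<e^{-t}\},
\]
so that $n(I,\omega)=X(I,\omega,L)$. This is a sum of at most $2L/\rho$ independent indicators. Hoeffding's inequality~\cite{Hoeffding} states that a sum of $k$ independent indicators deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/k}$. Thus, for $\tau>0$,
\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(\Big|X(I,\omega,t)-\sum_{\lambda\in\Lambda_s\cap I}p_\lambda(t)\Big|>\tau L\Big)\le2e^{-\tau^2\rho L}.
\end{equation}

Fix $\omega$. By the Borel-Cantelli lemma, almost surely $n(I,\omega)\ge\nu(I)-\tau|I|$ for all but finitely many regular $I$. Hence $D[n(\cdot,\omega)]\ge D[\nu]-\tau$. Using a countable dense set of directions and a sequence $\tau\to0$, we get $\Dl(\Lambda)\ge D[\nu]$ almost surely.

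For the upper bound, fix $\tau$ and an integer $q\ge2$ with $(d-1)/q<\tau^2\rho$. For each $L$, choose a $\frac12e^{-L/q}$-net of the sphere with $O(e^{(d-1)L/q})$ points. For large $L$, every $\omega$ satisfies $n(I,\omega)\le X(I,\omega_0,L/q)$, where $\omega_0$ is a nearest net point. The bounds~\eqref{eq:hoeffding} are summable over all regular intervals and their net points. Almost surely, therefore, all but finitely many regular $I$ satisfy
\[
\sup_\omega n(I,\omega)\le\sum_{\lambda\in\Lambda_s\cap I}p_\lambda(L/q)+\tau L .
\]
Cut such an $I$ into $q$ intervals $J$ of equal length. The last sum is at most $\sum_J\nu(J)$, so one of them satisfies
\[
\frac{\nu(J)}{|J|}\ge\frac{\sup_\omega n(I,\omega)}{L}-\tau .
\]
By (L2), $D[\nu]\ge D[\sup_\omega n(\cdot,\omega)]-\tau\ge\Du(\Lambda)-\tau$. Letting $\tau\to0$ proves the equality of the densities. The last assertion follows from Theorem~\ref{thm:main}.
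\end{proof}

\begin{corollary}[Equiangular circles]
Let $d=2$, $N>1$ and $0<R<\pi/h$. Consider the polar grid with radii $hk$, $k\ge1$, whose $k$-th pattern consists of $q_k\ge1$ equally spaced directions with an arbitrary offset. Let $(q_k)$ be nondecreasing.
\begin{enumerate}[(i)]
\item If $\sum k^{-2}\log q_k=\infty$, then $\Radon_\Lambda$ is injective on $\PW_R^N$ for all offsets. If the series converges and the offsets are independent and uniformly distributed, then almost surely it is not injective.
\item For any offsets, $\Radon_\Lambda$ is H\"older stable on $\PW_R^N$ if and only if $\liminf k^{-1}\log q_k>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $b(t)=\log q_{\lceil t/h\rceil}$ for $t>0$. The series converges exactly if $\int_1^\infty b(t)t^{-2}dt$ does. Every direction is at distance less than $e^{2-b(\lambda)}$ from $\Theta_\lambda$. For random offsets, $p_\lambda(t)\le e^{b(\lambda)-t}$.

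(i) Suppose that the integral diverges. Starting from a large $x_1$, put
\[
L_j=\min\{x_j,b(x_j)-2\},\qquad I_j=[x_j,x_j+L_j],\qquad x_{j+1}=x_j+2L_j .
\]
Then $L_j\to\infty$, and $n(I_j,\omega)$ counts every radius in $I_j$, for every $\omega$. The system is long. This is clear if $L_j=x_j$ infinitely often. Otherwise we use $x_{j+1}\le3x_j$, which gives $2L_j^2/x_j^2\ge\int_{x_j}^{x_{j+1}}(b(t/3)-2)t^{-2}dt$ for large $j$. Hence $\Dl(\Lambda)\ge1/h$.

Suppose that the integral converges, so that $b(t)=o(t)$. Let $c>0$, and let $I=[x,x+L]\subset(0,\infty)$ satisfy $L\ge1$ and $\nu(I)\ge cL$. Then $L\le b(x+L)+C$. For large $x$ this forces $L\le x$, and therefore $L^2/x^2\le4\int_I(b(2t)+C)t^{-2}dt$. Such intervals contain no long system. So $D[\nu]=0$, and Theorem~\ref{thm:random} applies.

(ii) If $b(t)\ge\delta t$ for some $\delta>0$ and all large $t$, then $n_\eps(I,\omega)$ counts all radii $s\in I$ with $|s|\ge\eps|I|/\delta+C$. Letting $\eps\to0$ gives $D_{st}(\Lambda)=1/h$. Otherwise there is a sequence $L\to\infty$ along which only $e^{o(L)}$ points of $\Lambda$ have their radius in $[0,L]$. For each $\eps$ and all large $L$ in this sequence, some $\omega$ has $n_\eps([0,L],\omega)=0$. Thus $D_{st}(\Lambda)=0$.
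\end{proof}

\section{Conclusion}
For bandlimited functions that are $O(|x|^{-N})$ with $N>d-1$, exact recovery from samples of the Radon transform requires neither a product grid nor a finite dimensional angular model. On admissible grids, the density conditions of Theorem~\ref{thm:main} do not depend on $N$. They also separate uniqueness from stability. One hyperplane per radius can give uniqueness. H\"older stability requires exponentially many hyperplanes within distance $L$ of the origin, by the counting argument that ends the last proof. This explains the role of the angular restriction in~\cite{WD}, which makes linear stability possible with finitely many directions.

Three questions are not settled here. We do not treat densities equal to $R/\pi$, and we have not optimized the exponent $\gamma$. For a deterministic grid with $\Dl<\Du$, we show only that the critical bandwidth for uniqueness lies between $\pi\Dl$ and $\pi\Du$.

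\end{document}
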